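# Unavoidable Zero Eigenvalues in Balanced Truncation of Lifted Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation for quadratic-bilinear (QB) systems requires a stable matrix $A$, but lifting a stable nonlinear system to QB form often makes $A$ singular. For the nonlinear RC ladder, Benner and Goyal therefore compute Gramians from a shifted matrix. We ask whether the shift can be avoided by choosing another lifting, by letting it tend to zero, or by accepting a small error. For a minimal analytic system that has a QB realization, we determine the eigenvalues common to all its QB realizations. They are those of the linearization together with $\delta$ zeros, where $\delta$ is the transcendence degree of the observation algebra minus the state dimension. If the linearization is stable, some realization has Gramians, after scaling the input, exactly when $\delta=0$. A ladder with $k$ diodes has $\delta=k$. We then show that, for the standard lifting of the ladder, the output of every balanced truncation of order at most $k$ tends to zero with the shift on bounded time intervals. The same holds for a general class of semistable systems. Finally, for a fixed ladder and input bound, we consider QB systems that approximate it within $\varepsilon$ for all time and settle at an exponentially stable equilibrium under each constant input. Their least order is $\Theta(\log\log(1/\varepsilon))$.

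## 1. Introduction

Model order reduction replaces a large control system by a small one with nearly the same input-output behavior. For nonlinear systems, a widely used strategy has two steps. One first adds variables until the system takes the quadratic-bilinear (QB) form

$$\dot z=Az+H(z\otimes z)+\sum_{j=1}^mN_jz\,u_j+Bu,\qquad y=Cz,\qquad z(0)=0\in\mathbb R^n. \tag{1.1}$$

This step, called lifting, is exact [9]. One then reduces (1.1) by a system-theoretic method. Benner and Goyal [2] introduced algebraic Gramians for this purpose, together with cheaper truncated Gramians, and based a balanced truncation method on them. Output and error bounds related to these Gramians were recently obtained by Redmann [14].

The two steps do not always fit together. The Gramians are integrals of kernels built from $e^{At}$, and lifting tends to create zero eigenvalues even when the original system is exponentially stable. This happens in the first experiment of [2], a ladder circuit with 500 diodes. There the projection is computed from $A-0.05I$ and applied to the unshifted system.

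For polynomial nonlinearities the difficulty can be repaired. Kramer and Willcox [11] add multiples of the relations that define the new variables, which moves the extra eigenvalues into the left half-plane. Cai and Pogudin [6] prove that every autonomous polynomial system has a quadratization that preserves its exponentially stable equilibria; see also [7]. Bychkov et al. [5] characterize the polynomial systems that can be lifted to (1.1) without input derivatives. These results do not cover the exponential law of a diode, and they give no lower bound on the number of zero eigenvalues.

Since liftings are far from unique, it is natural to ask whether the shift in [2] was needed. We examine three ways of doing without it.

1. *Another lifting.* Let a minimal analytic system have linearization $J$ and at least one QB realization. We define an integer $\delta\ge0$ from its input-output map. Every QB realization, of any order, has $\dim\ker A\ge\delta$, and its characteristic polynomial is divisible by $s^\delta\det(sI-J)$. All other eigenvalues can be moved to any prescribed real point (Theorems 3.2 and 3.3). For the ladder, $\delta$ is the number of diodes (Theorem 5.1).

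2. *A vanishing shift.* Suppose that $A$ is semistable, that $\operatorname{Im}B\subset\operatorname{Im}A$, and that the shifted truncated Gramians are definite on the null spaces of $A^T$ and $A$. As the shift tends to zero, the output of every reduced model of order at most $\dim\ker A$ tends to zero on bounded intervals (Theorem 4.1). For the ladder, this affects all orders up to that of the unlifted circuit.

3. *A small error.* For a fixed ladder and input bound, a uniform error $\varepsilon$ can be achieved with $O(\log\log(1/\varepsilon))$ states and a stable $A$. This order is optimal among models that settle at exponentially stable equilibria under constant inputs (Theorem 5.5).

The observation algebra and its transcendence degree are classical tools of realization theory [1, 13, 16]. To our knowledge, their connection with the spectrum of a lifting is new. The third result builds on the evaluation of logarithms by the arithmetic-geometric mean and on the degree arguments that show this to be optimal for algebraic approximations [3, 4].

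Section 2 recalls the Gramians and the realization theory that we use. Section 3 determines the spectra of QB realizations, and Section 4 treats the vanishing shift. Section 5 applies both results to the ladder and proves the approximation theorem.

## 2. Preliminaries

A matrix is *stable* if its spectrum lies in the open left half-plane. It is *semistable* if this holds except for a semisimple eigenvalue at zero. As in [2], we take $H$ to be symmetric and define $\mathcal H^{(2)}$ by $\zeta^T\mathcal H^{(2)}(\xi\otimes\theta)=\theta^TH(\xi\otimes\zeta)$.

### 2.1. Gramians and truncated Gramians

The reachability Gramian of [2] is $P=\sum_{i\ge1}\int_{[0,\infty)^i}\bar P_i\bar P_i^T\,dt$. Here $\bar P_1=e^{At_1}B$. For $i\ge2$, the kernel $\bar P_i$ consists of the blocks

$$e^{At_i}N_j\bar P_{i-1},\qquad e^{At_i}H(\bar P_a\otimes\bar P_b)\quad(a+b=i-1), \tag{2.1}$$

where each factor has its own time variables. The observability Gramian $Q$ is formed in the same way from $A^T$, $C^T$, $N_j^T$ and $\mathcal H^{(2)}(\bar P_a\otimes\bar Q_b)$. A Gramian *exists* if its integrals and its series converge. *Scaling the input* means replacing $(N_j,B)$ by $(\gamma N_j,\gamma B)$ with $\gamma>0$.

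For semistable $A$ and $\eta>0$, put $A_\eta=A-\eta I$. Let $P_1,Q_1$ be the linear Gramians of $(A_\eta,B,C)$. The shifted truncated Gramians solve

$$A_\eta P_{\mathcal T}+P_{\mathcal T}A_\eta^T+S=0,\qquad A_\eta^TQ_{\mathcal T}+Q_{\mathcal T}A_\eta+R=0, \tag{2.2}$$

where

$$\begin{aligned}
S&=H(P_1\otimes P_1)H^T+\textstyle\sum_jN_jP_1N_j^T+BB^T,\\
R&=\mathcal H^{(2)}(P_1\otimes Q_1)(\mathcal H^{(2)})^T+\textstyle\sum_jN_j^TQ_1N_j+C^TC .
\end{aligned}$$

Write $P_{\mathcal T}=LL^T$. Let $a_i$ be orthonormal eigenvectors of $L^TQ_{\mathcal T}L$ with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. For $\sigma_i>0$, the vectors $V_i=La_i$ and $W_i=\sigma_i^{-2}Q_{\mathcal T}V_i$ satisfy

$$P_{\mathcal T}W_i=V_i,\qquad Q_{\mathcal T}V_i=\sigma_i^2W_i,\qquad W_i^TV_i=1. \tag{2.3}$$

Put $\Pi_r=\sum_{i\le r}V_iW_i^T$. Up to a choice of basis in $\operatorname{Im}\Pi_r$, the balanced truncation of order $r$ is

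$$\dot{\hat z}=\Pi_r\Big(A\hat z+H(\hat z\otimes\hat z)+\sum_jN_j\hat z\,u_j+Bu\Big),\qquad\hat y=C\hat z,\qquad\hat z(0)=0. \tag{2.4}$$

### 2.2. Realizations and the observation algebra

Consider a system that is analytic near $0\in\mathbb R^d$,

$$\dot x=f_0(x)+\sum_{j=1}^mf_j(x)u_j,\qquad y=h(x),\qquad x(0)=0, \tag{2.5}$$

with $f_0(0)=0$ and $h(0)=0$. Put $J=Df_0(0)$ and $\chi_J(s)=\det(sI-J)$. We let vector fields act on functions as derivations. The *observables* are the functions $f_{j_1}\cdots f_{j_l}h_i$ with $l\ge0$ and $0\le j_1,\dots,j_l\le m$.

We assume throughout that (2.5) is *minimal*. This means that the Lie algebra generated by $f_0,\dots,f_m$ spans $\mathbb R^d$ at $0$, and that the differentials of the observables span the dual space at $0$. A controllable and observable linearization is sufficient.

Another system is a *realization* of (2.5) if corresponding observables have the same values at the initial states. Equivalently, the two systems have the same outputs for small times. We impose no other relation between their states, so every lifting is a realization.

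**Definition 2.1.** The observation algebra $\mathcal O$ is the real algebra of germs generated by the observables. If $D$ is its transcendence degree, the *defect* of (2.5) is $\delta=D-d$.

Minimality gives $\delta\ge0$. Equality means that $f_0,\dots,f_m$ and $h$ become algebraic functions when $d$ observables are used as coordinates. In particular, a minimal polynomial system has defect zero.

For (1.1), write $X_0=Az+H(z\otimes z)$ and $X_j=N_jz+Be_j$. We use the following standard facts.

**Lemma 2.2** ([12, 15]). *Let (1.1) be a realization of (2.5). There is a connected analytic submanifold $M\ni0$ whose tangent space at each point is spanned by the Lie algebra generated by $X_0,\dots,X_m$. Any two points of $M$ are joined by finitely many arcs, run forward or backward, of integral curves of the $X_j$ in $M$. If $M$ is small enough, there is an analytic submersion $\pi:M\to\mathbb R^d$ with $\pi(0)=0$ that carries $X_j$ to $f_j$ and satisfies $h(\pi(z))=Cz$.*

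## 3. Spectra of QB Realizations

Fix a QB realization of (2.5), with $M$ and $\pi$ as in Lemma 2.2. Let $\mathcal I\subset\mathbb R[z]$ be the ideal of polynomials that vanish on $M$. It is prime, because $M$ is connected and analytic. Let $\widetilde{\mathcal O}\subset\mathbb R[z]$ be the algebra generated by the observables of (1.1). Both $\mathcal I$ and $\widetilde{\mathcal O}$ are invariant under every $X_j$. Composition with $\pi$ identifies $\mathcal O$ with the image of $\widetilde{\mathcal O}$ in $\mathbb R[z]/\mathcal I$.

For $z\in M$, define

$$E_z=\bigcap_{p\in\mathcal I}\ker dp(z),\qquad U_z=E_z\cap\bigcap_{q\in\widetilde{\mathcal O}}\ker dq(z).$$

Thus $E_z$ is the tangent space of the Zariski closure of $M$, and $U_z$ consists of its unobservable directions.

### 3.1. Eigenvalues common to all realizations

**Lemma 3.1.** *The dimensions of $E_z$ and $U_z$ are constant on $M$, and their difference is $D$.*

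*Proof.* Let $\mathcal F$ be $\mathcal I$ or $\mathcal I+\widetilde{\mathcal O}$, and put $d\mathcal F(z)=\{dp(z):p\in\mathcal F\}$. If $\varphi_t$ is the flow of $X_j$, then

$$dp(\varphi_t(z))\,D\varphi_t(z)=\sum_{i\ge0}\frac{t^i}{i!}\,d(X_j^ip)(z)\in d\mathcal F(z)\qquad(p\in\mathcal F).$$

The series converges for small $|t|$, locally uniformly in $z$, with a radius that does not depend on the polynomial $p$. Reversing time, we see that $\dim d\mathcal F$ is constant along the flows. It is therefore constant on $M$.

A minor formed from differentials of elements of $\mathcal F$ vanishes on $M$ exactly when it is zero in the field $\mathbb F=\operatorname{Frac}(\mathbb R[z]/\mathcal I)$. Hence the constant dimension equals the rank of these differentials over $\mathbb F$. By the Jacobian criterion in characteristic zero, this rank is $n-\operatorname{trdeg}\mathbb F$ for $\mathcal I$. For $\mathcal I+\widetilde{\mathcal O}$, it is larger by $\operatorname{trdeg}\mathcal O=D$. ∎

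**Theorem 3.2.** *Every QB realization of the minimal system (2.5) satisfies*

$$n\ge d+\delta,\qquad\dim\ker A\ge\delta,\qquad s^\delta\chi_J(s)\ \text{ divides }\ \det(sI-A).$$

*Proof.* Write $E=E_0$, $U=U_0$ and $T=T_0M\subset E$. Since $X_0(0)=0$, we have $d(X_0p)(0)=dp(0)A$ for every polynomial $p$. Thus $E$ and $U$ are invariant under $A$.

The main step is the inclusion

$$AE\subset T. \tag{3.1}$$

Choose polynomial vector fields $Y_1,\dots,Y_e$ in the Lie algebra whose values at $0$ form a basis of $T$. These fields and $X_0$ are tangent to the $e$-dimensional manifold $M$. The components of $Y_1\wedge\cdots\wedge Y_e\wedge X_0$ therefore belong to $\mathcal I$. Differentiate them at $0$ in a direction $\xi\in E$. Because $X_0(0)=0$, we obtain

$$Y_1(0)\wedge\cdots\wedge Y_e(0)\wedge A\xi=0,$$

which proves (3.1).

Minimality of (2.5) gives $T\cap U=\ker d\pi(0)$. Differentiating $d\pi\,X_0=f_0\circ\pi$ at $0$ gives $d\pi(0)A=J\,d\pi(0)$ on $T$. Hence $(T+U)/U$ has dimension $d$, and the map induced on it by $A$ is similar to $J$.

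By Lemma 3.1, $E/U$ has dimension $d+\delta$. By (3.1), the map induced on $E/U$ has a matrix of the form

$$\begin{bmatrix}J&*\\0&0_{\delta\times\delta}\end{bmatrix}. \tag{3.2}$$

Its characteristic polynomial is $s^\delta\chi_J(s)$, and its nullity is at least $\delta$. Nullity cannot increase on passing to an invariant subspace or a quotient, so the three claims follow. ∎

### 3.2. Removing the other eigenvalues

The eigenvalues outside $E/U$ belong to algebraic relations and to unobservable directions. Both kinds can be reassigned.

**Theorem 3.3.** *Suppose that the minimal system (2.5) has a QB realization. For every $\alpha\in\mathbb R$, it has one, of some order $n'$, with characteristic polynomial*

$$s^\delta\chi_J(s)\,(s+\alpha)^{n'-d-\delta}.$$

*Consequently, $s^\delta\chi_J(s)$ is the greatest common divisor of the characteristic polynomials of all QB realizations.*

*Proof.* We first change the drift, allowing its degree to grow. Choose $p_1,\dots,p_a\in\mathcal I$ whose differentials at $0$ form a basis of the annihilator of $E$. Add $q_1,\dots,q_D\in\widetilde{\mathcal O}$ to obtain a basis of the annihilator of $U$. Finally, add linear forms $l_1,\dots,l_c$ so that $\Psi=(p,q,l)$ has an invertible Jacobian at $0$.

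Let $Z_1,\dots,Z_n$ be the columns of $\operatorname{adj}(D\Psi)/\det D\Psi(0)$. These polynomial vector fields satisfy $Z_i\Psi_j=0$ for $i\ne j$, and $(Z_i\Psi_i)(0)=1$. By Lemma 3.1, we have $U_z=\ker dp(z)\cap\ker dq(z)$ for $z\in M$ near $0$. The last $c$ fields therefore take values in $U_z$ at these points. Define

$$Y=-\sum_{i=1}^a(X_0p_i+\alpha p_i)Z_i-\sum_{i=1}^c(X_0l_i+\alpha l_i)Z_{a+D+i},\qquad X_0'=X_0+Y.$$

The first sum vanishes on $M$. Thus $Y$ maps both $\mathcal I$ and $\widetilde{\mathcal O}$ into $\mathcal I$. By induction on the number of derivations, replacing $X_0$ by $X_0'$ changes each observable by an element of $\mathcal I$. The new system is therefore a realization.

We have $X_0'(0)=0$, and the matrix $A'=DX_0'(0)$ satisfies

$$dp(0)A'=-\alpha\,dp(0),\qquad dq(0)A'=dq(0)A,\qquad dl(0)A'=-\alpha\,dl(0).$$

In these coordinates $A'$ is block triangular. Its diagonal blocks are $-\alpha I$, a matrix similar to (3.2), and $-\alpha I$.

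It remains to restore the QB form. We combine the monomial lifting of [5, Lemma 3.8] with the stabilization of [6, 11]. Choose $\nu\ge\deg X_0'$, and introduce a state $Z_\beta=z^\beta$ for every monomial with $1\le|\beta|\le\nu$. For $j\ge1$, the field $X_j$ is affine, so $X_jz^\beta$ is affine in the new states.

The polynomial $X_0'z^\beta$ contains only monomials of degrees between $|\beta|$ and $2\nu$. Write each monomial of degree at least two as a product of two states. For $|\beta|\ge2$, also add the term $-\alpha(Z_\beta-Z_{\beta'}Z_{\beta''})$, where $\beta=\beta'+\beta''$ with nonzero summands. This term vanishes on the lifted trajectories. The result is a QB realization with linear part $\operatorname{diag}(A',-\alpha I)$.

The last assertion follows from Theorem 3.2 by taking two different values of $\alpha$. ∎

### 3.3. Existence of Gramians

**Corollary 3.4.** *Suppose that the minimal system (2.5) has a QB realization and that $J$ is stable. The following are equivalent:*

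- *(a) $\delta=0$;*
- *(b) some QB realization has a stable matrix $A$;*
- *(c) some QB realization has both Gramians after a suitable scaling of the input;*
- *(d) some QB realization has a reachability Gramian after a suitable scaling of the input.*

*Proof.* Theorems 3.2 and 3.3 give the equivalence of (a) and (b), and (c) implies (d).

Assume (b), and put $c=\int_0^\infty\|e^{At}\|^2dt$ and $\Gamma_N=\sum_j\|N_j\|^2$. We argue as in [2, Section 5.1]. By induction using (2.1), the partial sums of the scaled Gramians have norms at most $p$ and $q$, provided that

$$c\big(\|H\|^2p^2+\gamma^2\Gamma_Np+\gamma^2\|B\|^2\big)\le p,\qquad c\big(\|\mathcal H^{(2)}\|^2pq+\gamma^2\Gamma_Nq+\|C\|^2\big)\le q.$$

For small $\gamma$, we may take $p=\gamma$ and $q=2c\|C\|^2$. This proves (c).

Assume (d), and let $\mathcal V$ be the span of the columns of all kernels $\bar P_i$ at all times. By (2.1), $\mathcal V$ contains $\operatorname{Im}B$ and $H(\mathcal V\otimes\mathcal V)$, and it is invariant under $A$ and the $N_j$. Restricting the unscaled system to $\mathcal V$ thus gives a realization.

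Each kernel column has the form $e^{At_i}\xi$ and is square integrable in $t_i$ for almost all values of the other times. It therefore lies in the stable subspace of $A$, and by continuity this holds at all times. Hence $A|_{\mathcal V}$ is stable, which proves (b). ∎

## 4. Balanced Truncation with a Vanishing Shift

When $\delta>0$, one might hope that the shift acts as a regularization, with the best model obtained in the limit $\eta\to0$. The next theorem shows that the zero modes take over the projection in this limit.

**Theorem 4.1.** *Let $A$ be semistable, with $\kappa=\dim\ker A\ge1$ and $\operatorname{Im}B\subset\operatorname{Im}A$. Suppose that, for some shift $\eta_0>0$, the matrix $P_{\mathcal T}$ is positive definite on $\ker A^T$ and $Q_{\mathcal T}$ is positive definite on $\ker A$. Then there is $c>0$ such that, as $\eta\to0$,*

$$\sigma_\kappa\ge c\,\eta^{-1},\qquad\sigma_{\kappa+1}=O(\eta^{-1/2}).$$

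*For every $r\le\kappa$, every $t_f<\infty$ and every $u\in L^1(0,t_f)$, the solution of (2.4) exists on $[0,t_f]$ for small $\eta$, and*

$$\sup_{0\le t\le t_f}\|\hat y(t)\|=O(\eta).$$

*Proof.* Choose coordinates in which $A=\operatorname{diag}(0,A_s)$, with $A_s$ stable, and $B=\begin{bmatrix}0\\B_s\end{bmatrix}$. We label the blocks by $0$ and $s$, and drop the subscript $\mathcal T$.

The matrix $P_1$ is analytic in $\eta$ at zero, and $Q_1$ has at most a simple pole there. Hence

$$S=O(1),\qquad R=\eta^{-1}\bar R+O(1),\qquad\bar R\succeq0.$$

Equation (2.2) gives

$$P_{00}=\frac{S_{00}}{2\eta},\qquad Q_{00}=\frac{R_{00}}{2\eta},\qquad Q_{0s}=R_{0s}(2\eta I-A_s)^{-1},$$

as well as $P_{0s}=O(1)$, $P_{ss}=O(1)$ and $Q_{ss}=O(\eta^{-1})$. Both $S$ and $R$ increase in the semidefinite order as $\eta$ decreases. The definiteness assumption therefore gives $S_{00}^{-1}=O(1)$ and $R_{00}^{-1}=O(1)$.

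Since $\bar R\succeq0$, we have $\bar R_{0s}=\bar R_{00}Z$ for a constant matrix $Z$. Thus $R_{0s}=R_{00}Z+O(1)$, and $R_{00}^{-1}R_{0s}$ is bounded. It follows that

$$\Theta:=P_{00}^{-1}P_{0s}=O(\eta),\qquad\Gamma:=Q_{00}^{-1}Q_{0s}=O(\eta).$$

Put $F=[I\ \ \Theta]^T$ and $K=[I\ \ \Gamma]^T$. Taking Schur complements, we obtain

$$P=FP_{00}F^T+\operatorname{diag}(0,P'),\qquad Q=KQ_{00}K^T+\operatorname{diag}(0,Q'), \tag{4.1}$$

with $0\preceq P'\preceq P_{ss}$ and $0\preceq Q'\preceq Q_{ss}$.

The eigenvalues of $PQ$ are monotone in each factor, and $K^TF=I+O(\eta^2)$. Keeping only the first terms in (4.1) gives $\sigma_\kappa^2\ge c^2\eta^{-2}$. The first term of $P$ has rank $\kappa$, so Weyl's inequality gives $\sigma_{\kappa+1}^2\le\|P'\|\,\|Q_{ss}\|=O(\eta^{-1})$.

Now fix $i\le\kappa$, and write $V=V_i$ and $W=W_i$. From $V=PW$ we get $V_s=O(\|W\|)$. From $QV=\sigma_i^2W$ and (4.1) we get

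$$W_s=\Gamma^TW_0+\sigma_i^{-2}Q'V_s=O(\eta\|W\|).$$

In particular, $\|F^TW\|\ge\|W\|/2$ for small $\eta$. Since

$$1=W^TPW\ge(F^TW)^TP_{00}(F^TW),$$

we conclude that $\|W\|=O(\eta^{1/2})$. Consequently,

$$\|V\|=O(\eta^{-1/2}),\qquad W^TB=W_s^TB_s=O(\eta^{3/2}).$$

Summing over $i\le r$ gives $\Pi_r=O(1)$ and $\Pi_rB=O(\eta)$.

As long as $\|\hat z\|\le1$, equation (2.4) now implies

$$\|\dot{\hat z}\|\le c_1(1+\|u\|)\|\hat z\|+c_1\eta\|u\|,$$

with $c_1$ independent of $\eta$. Gronwall's inequality gives $\|\hat z\|=O(\eta)$ on $[0,t_f]$. For small $\eta$, the bound $\|\hat z\|\le1$ is therefore never reached. ∎

**Remark 4.2.** The assumptions on $A$ and $B$ hold for every realization with exactly $\delta\ge1$ zero eigenvalues and all others in the open left half-plane. Indeed, zero is semisimple by Theorem 3.2. All its multiplicity occurs on $E/(T+U)$, so $A$ is invertible on $T$, and $T$ contains $\operatorname{Im}B$. The remaining assumption holds whenever the shifted truncated Gramians are positive definite.

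## 5. The Nonlinear RC Ladder

Let $v\in\mathbb R^k$ be the node voltages. Define the diode voltages $x=Gv$ by $x_1=v_1$ and $x_i=v_{i-1}-v_i$ for $i\ge2$. The ladder is

$$\dot v=-G^Tg(Gv)+e_1u,\qquad y=v_1,\qquad g(s)=e^{40s}+s-1, \tag{5.1}$$

where $g$ acts componentwise. We use the usual positive sign for the resistor term in $g$; it is printed with a minus sign in [2].

The matrices $G^TG$ and $\Lambda=GG^T$ are positive definite and tridiagonal, with nonzero off-diagonal entries. The linearization $(-41G^TG,e_1,e_1^T)$ is therefore stable, controllable and observable. Thus (5.1) is minimal with $d=k$.

The standard lifting [9] uses $w_i=e^{40x_i}-1$. With $b=Ge_1$ and the componentwise product $\circ$, it reads

$$\dot x=-\Lambda(x+w)+bu,\qquad\dot w=40(\mathbf 1+w)\circ\big(-\Lambda(x+w)+bu\big),\qquad y=x_1. \tag{5.2}$$

Its matrix $A$ is semistable, with $\ker A=\{x+w=0\}$ and $\operatorname{Im}A=\{w=40x\}\supset\operatorname{Im}B$.

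### 5.1. Exact realizations

**Theorem 5.1.** *The ladder has defect $\delta=k$. Every QB realization has order at least $2k$ and satisfies $\dim\ker A\ge k$, and (5.2) attains both bounds. No QB realization has a reachability Gramian, for any scaling of the input.*

*Proof.* Let $\mathbb K=\operatorname{Frac}\mathcal O$, a subfield of $\mathbb R(x_1,\dots,x_k,e^{40x_1},\dots,e^{40x_k})$. Let $\mathcal D$ be the set of vector fields with coefficients in the larger field that map $\mathbb K$ into itself. This set is closed under brackets and $\mathbb K$-linear combinations. Write $\partial_i=\partial/\partial v_i$ and $f_0=\sum_iF_i\partial_i$.

We show by induction that $v_i\in\mathbb K$ and $\partial_i\in\mathcal D$. For $i=1$, this holds because $h=v_1$ and $f_1=\partial_1$. Suppose that it holds up to $i<k$. Then $F_i=f_0v_i=\pm g(x_i)-g(x_{i+1})$ belongs to $\mathbb K$, and so does

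$$F_i-\tfrac1{1600}\,\partial_i^2F_i=\pm(x_i-1)-(x_{i+1}-1).$$

Hence $v_{i+1}\in\mathbb K$, and then $F_{i+1}\in\mathbb K$. Next,

$$[\partial_i,f_0]=\sum_{j\le i+1}(\partial_iF_j)\,\partial_j\in\mathcal D.$$

All coefficients belong to $\mathbb K$, and the last one is $g'(x_{i+1})\ne0$. Thus $\partial_{i+1}\in\mathcal D$, which completes the induction.

The field $\mathbb K$ now contains the components of $v$ and of $G^Tg(x)$. It therefore contains all $x_i$ and $e^{40x_i}$. These $2k$ functions are algebraically independent, so $D=2k$. Theorem 3.2 and Corollary 3.4 give the remaining claims. ∎

**Corollary 5.2.** *The conclusions of Theorem 4.1 hold for (5.2) with $\kappa=k$.*

*Proof.* Fix any $\eta>0$. By (2.2), it suffices to show that $S$ is definite on $\ker A^T$ and $R$ is definite on $\ker A$. Controllability of the linearized ladder gives $\operatorname{Im}P_1=\{(x,40x):x\in\mathbb R^k\}$.

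Every vector in $\ker A^T$ has the form $\theta=(-40c,c)$ with $c\in\mathbb R^k$. If $\theta^TS\theta=0$, then $\theta^TH(\xi\otimes\xi)=0$ for all $\xi=(x,40x)$. This says that $x^T\operatorname{diag}(c)\Lambda x=0$ for all $x$. Taking $x=e_i$ gives $c=0$.

Every vector in $\ker A$ has the form $\zeta=(-c,c)$. If $\zeta^TR\zeta=0$, then $Q_1H(\xi\otimes\zeta)=0$ for all $\xi=(x,40x)$. A direct calculation gives

$$H(\xi\otimes\zeta)=(0,\,-820\,c\circ\Lambda x).$$

Hence $c_i\ne0$ would imply that $(0,e_i)\in\ker Q_1$. In that case $e_1^T\Lambda^je_i=0$ for all $j\ge1$. This is impossible, because $\Lambda$ is invertible and $(\Lambda,e_1^T)$ is observable. Thus $c=0$. ∎

For $k=500$, every reduced model of order at most 500 thus degenerates as the shift is removed. This does not contradict the accurate model of order 10 reported in [2] for $\eta=0.05$. It shows that the shift is an essential parameter of that model.

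**Remark 5.3.** The defect does not simply count transcendental terms. If the resistors are removed, so that $g(s)=e^{40s}-1$, the variables $(x_1,w)$ form a closed QB system. The same $k$ diodes then give $\delta\le1$.

### 5.2. Stable approximate realizations

Exactness is essential in Theorem 5.1. We now determine, up to a constant factor, the order needed for a stable approximation.

**Definition 5.4.** Fix $k\ge1$ and $\rho>0$. A QB system with output $\tilde y$ is a *stable $\varepsilon$-model* of the ladder if it has the following two properties.

- (i) For every measurable input with $|u|\le\rho$, its solution is global and $\sup_{t\ge0}|y(t)-\tilde y(t)|\le\varepsilon$.
- (ii) For every constant input in $[-\rho,\rho]$, its state converges to an equilibrium with a stable Jacobian.

Let $n(\varepsilon)$ be the least order of such a model.

For $u=0$, condition (ii) says that $A$ is stable. These models therefore have Gramians after scaling the input.

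**Theorem 5.5.** *Fix $k$ and $\rho$, and put $\ell=\log_2\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$\big(\tfrac12-o(1)\big)\,\ell\le n(\varepsilon)\le8k\ell+O(1).$$

*Proof.* We use the following consequence of $g'\ge1$. Suppose that $v$ solves (5.1), and that $\tilde v$ solves the same equation with $g(G\tilde v)$ replaced by $g(G\tilde v)+\Delta(t)$. Then

$$\tfrac12\tfrac d{dt}\|\tilde v-v\|^2\le-\|G(\tilde v-v)\|^2+\|G(\tilde v-v)\|\,\|\Delta\|. \tag{5.3}$$

For equal initial states, this gives $\|\tilde v-v\|\le\|G^{-1}\|\sup\|\Delta\|$. Since $e_1=G^Te_1$, comparison with the zero solution gives $\|v\|\le\|G^{-1}\|\rho$. Also, under the constant input $u=g(s)$, the output of the ladder converges to $s$.

*Lower bound.* Consider a stable $\varepsilon$-model of order $n$, with $\varepsilon\le1$. Its equilibria satisfy $n$ equations of degree at most two in $(z,u)\in\mathbb C^{n+1}$. Each equilibrium with an invertible Jacobian lies on a one-dimensional irreducible component of their zero set. By Bézout's inequality [10], the degrees of all components sum to at most $2^n$.

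Map the one-dimensional components to the plane by $(z,u)\mapsto(Cz,\,u-Cz+1)$. An affine map does not increase the degree. The image therefore lies in the zero set of a nonzero complex polynomial $\Phi$ of degree at most $L=2^n$. Normalize its largest coefficient to have modulus one.

Let $0\le s\le s_1=g^{-1}(\rho)$. By (i) and (ii), the equilibrium reached under $u=g(s)$ is mapped to a point within $\varepsilon$, in each coordinate, of $(s,e^{40s})$. The mean value theorem gives

$$\max_{0\le s\le s_1}|\Phi(s,e^{40s})|\le c_1^L\varepsilon,$$

where $c_1$ depends only on $\rho$. Lemma A.1 bounds the left side below by $\exp(-O(L^2\log L))$. Hence $\log(1/\varepsilon)=O(n4^n)$, which proves the lower bound.

*Upper bound.* It suffices to achieve error $O(\varepsilon)$, since rescaling $\varepsilon$ changes $\ell$ by $o(1)$. Let $\mathcal J=[-s_0,s_0]$, where $s_0=\|G\|\|G^{-1}\|\rho+1$. We proceed in three steps.

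*Step 1: quadratic equations for the exponential.* Let $\omega$ range over a fixed compact subinterval of $(0,\infty)$ whose interior contains $e^{40\mathcal J}$. Define positive numbers by

$$a_0=1,\qquad b_0\omega=\varepsilon,\qquad2a_{i+1}=a_i+b_i,\qquad b_{i+1}^2=a_ib_i. \tag{5.4}$$

Their common limit $a_\infty$ lies between $b_i$ and $a_i$. By Gauss's formula and the expansion of the complete elliptic integral [3], it satisfies

$$\frac{\pi}{2a_\infty}=\log\frac4{b_0}+O\Big(b_0^2\log\frac1{b_0}\Big)\qquad(b_0\to0).$$

The numbers $t_i=\log(a_i/b_i)$ obey

$$t_{i+1}=\log\cosh(t_i/2)\le\min\{t_i/2,\ t_i^2/8\}.$$

Thus $t_j\le\varepsilon^2$, uniformly in $\omega$, for some $j=2\ell+O(1)$. The function $\lambda(\omega)=\pi/(2a_j)$ then satisfies

$$\lambda(\omega)-\lambda(1)=\log\omega+O(\varepsilon).$$

Moreover, $\lambda'>0$, because $\partial a_j/\partial b_0>0$. For $s\in\mathcal J$, the equation

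$$2a_j\big(40s+\lambda(1)\big)=\pi \tag{5.5}$$

therefore defines a smooth function $\omega(s)=e^{40s}+O(\varepsilon)$, with $\omega(0)=1$ and $\omega'>0$.

Collect $\omega,b_0,a_1,b_1,\dots,a_{j-1},b_{j-1},a_j$ in a vector $\xi\in\mathbb R^{2j+1}$. Equations (5.4) and (5.5) form a square system $\Psi(\xi,s)=0$ of total degree two, with a smooth solution $\xi=\Xi(s)$. The Jacobian $\Psi_\xi$ is invertible along this solution. Indeed, for fixed $\omega$, system (5.4) is triangular with a nonzero diagonal, and the remaining Schur complement is a nonzero multiple of $\lambda'$.

*Step 2: the model.* For $\mu>0$ and $i=1,\dots,k$, consider

$$\begin{aligned}
\dot{\tilde v}&=-G^T(\tilde x+\tilde\omega-\mathbf 1)+e_1u,&\tilde x&=G\tilde v,\quad\tilde y=\tilde v_1,\\
\mu\dot\xi_i&=-\Psi_\xi(\xi_i,\tilde x_i)^Tr_i,&\mu\dot r_i&=\Psi(\xi_i,\tilde x_i)-r_i,
\end{aligned} \tag{5.6}$$

where $\tilde\omega_i$ is the first component of $\xi_i$. Start at $\tilde v=0$, $\xi_i=\Xi(0)$, $r_i=0$, which is an equilibrium for $u=0$. After a translation, (5.6) has the form (1.1). Its order is $k+2k(2j+1)=8k\ell+O(1)$.

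For frozen $\tilde x_i=s$, the equations for $(\xi_i,r_i)$ have the equilibrium $(\Xi(s),0)$, with Jacobian

$$\frac1\mu\begin{bmatrix}0&-\Psi_\xi^T\\\Psi_\xi&-I\end{bmatrix}.$$

This matrix is stable. Its eigenvalues, multiplied by $\mu$, are the roots of $\zeta^2+\zeta+\sigma^2$, where $\sigma>0$ runs over the singular values of $\Psi_\xi$.

*Step 3: verification.* Let $e$ collect the deviations $(\xi_i-\Xi(\tilde x_i),r_i)$. Solving the Lyapunov equations for the frozen Jacobians at $\mu=1$ gives a positive definite quadratic form $\Upsilon$ in $e$ that depends smoothly on $\tilde x\in\mathcal J^k$. As long as $\tilde x\in\mathcal J^k$ and $\|e\|\le e_*$, it satisfies

$$\dot\Upsilon\le-\frac{c_2}\mu\|e\|^2+c_3\|e\|\,\|\dot{\tilde v}\|. \tag{5.7}$$

The positive constants $e_*,c_2,c_3$ may depend on $\varepsilon$, but not on $\mu$ or $u$.

In this region $\dot{\tilde v}$ is bounded, and $e(0)=0$. Hence (5.7) gives $\|e\|=O(\mu)$ for fixed $\varepsilon$. Choose $\mu$ so small that $\|e\|\le\min\{e_*/2,\varepsilon\}$. Then (5.3) applies with $\Delta=O(\varepsilon)$ and gives $\|\tilde v-v\|=O(\varepsilon)$. For small $\varepsilon$, the trajectory therefore never leaves the region. This proves (i).

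Finally, let $u$ be constant. The function $\tilde g(s)=s+\omega(s)-1$ satisfies $\tilde g'>1$ and $\tilde g(0)=0$. Thus (5.6) has an equilibrium with $e=0$ and $G\tilde v^*=\tilde g^{-1}(u)e_1$, in the interior of the region. For $p=\tilde v-\tilde v^*$, we have

$$\tfrac12\tfrac d{dt}\|p\|^2\le-\|Gp\|^2+\|Gp\|\,\|e\|,\qquad\|\dot{\tilde v}\|\le c_4(\|p\|+\|e\|).$$

Combining these with (5.7), and decreasing $\mu$ if necessary, gives

$$\tfrac d{dt}\big(\|p\|^2+\Upsilon\big)\le-c_5\big(\|p\|^2+\Upsilon\big),\qquad c_5>0,$$

throughout the region and uniformly in $|u|\le\rho$. The trajectory converges to the equilibrium. The equilibrium is exponentially stable, so its Jacobian is stable. This proves (ii). ∎

**Remark 5.6.** The model (5.6) is stiff, and we do not bound its coefficients or its admissible input scaling uniformly in $\varepsilon$. Its purpose is to show that the lower bound has the correct growth. We have not determined the optimal dependence of $n(\varepsilon)$ on $k$.

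## 6. Conclusions

For minimal analytic systems that admit a QB realization, we have identified the part of the spectrum that no lifting can change. When the linearization is stable, the defect alone decides whether Gramians exist for some realization and some input scaling.

For the RC ladder, no exact lifting removes the zero eigenvalues. With the standard lifting, letting the shift tend to zero destroys all reduced models of order at most $k$. Stable approximate models do exist, and their optimal order grows doubly logarithmically with the accuracy. The results concern ordinary differential equations of the form (1.1); we have not treated descriptor liftings or liftings with input derivatives.

## References

[1] Z. Bartosiewicz, *Minimal polynomial realizations*, Math. Control Signals Systems, 1 (1988), pp. 227–237.

[2] P. Benner and P. Goyal, *Balanced truncation model order reduction for quadratic-bilinear control systems*, arXiv:1705.00160, 2017. A revised version appeared in Adv. Comput. Math., 50 (2024), article 88. Our references are to the 2017 version.

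[3] J. M. Borwein and P. B. Borwein, *Pi and the AGM*, Wiley, New York, 1987.

[4] R. P. Brent, *Fast multiple-precision evaluation of elementary functions*, J. ACM, 23 (1976), pp. 242–251.

[5] A. Bychkov, O. Issan, G. Pogudin, and B. Kramer, *Exact and optimal quadratization of nonlinear finite-dimensional non-autonomous dynamical systems*, arXiv:2303.10285, 2023.

[6] Y. Cai and G. Pogudin, *Dissipative quadratizations of polynomial ODE systems*, arXiv:2311.02508, 2023.

[7] Y. Cai and G. Zardini, *Optimizing Lyapunov certificates via stability-preserving quadratization for polynomial systems*, arXiv:2609.18871, 2026.

[8] D. Coman and E. A. Poletsky, *Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$*, Proc. Amer. Math. Soc., 131 (2003), pp. 879–887.

[9] C. Gu, *QLMOR: A projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems*, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 30 (2011), pp. 1307–1320.

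[10] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci., 24 (1983), pp. 239–277.

[11] B. Kramer and K. Willcox, *Balanced truncation model reduction for lifted nonlinear systems*, arXiv:1907.12084, 2019.

[12] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan, 18 (1966), pp. 398–404.

[13] J. Němcová and M. Petreczky, *Local Nash realizations*, arXiv:1305.0441, 2013.

[14] M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841, 2026.

[15] H. J. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Math. Systems Theory, 10 (1977), pp. 263–284.

[16] Y. Wang and E. D. Sontag, *Algebraic differential equations and rational control systems*, SIAM J. Control Optim., 30 (1992), pp. 1126–1149.

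## Appendix A. An Estimate for Exponential Polynomials

Estimates of the following type are well known; see [8] for a sharp version on the disk. We include a proof for an interval.

**Lemma A.1.** *For $s_1>0$ there is a constant $c$ with the following property. Let $\Phi$ be a complex polynomial in two variables of degree at most $L$, and put $\nu=(L+1)^2$. Then every coefficient of $\Phi$ has modulus at most*

$$(c\nu)^{2\nu}\max_{0\le s\le s_1}|\Phi(s,e^{40s})|.$$

*Proof.* Write $f(s)=\Phi(s,e^{40s})=\sum_{b=0}^Lp_b(s)e^{40bs}$, where $\deg p_b\le L$. Let $\|f\|$ be the maximum in the statement. Constants denoted by $c$ depend only on $s_1$.

Put $\tau=s_1/\nu$, $\zeta_b=e^{40b\tau}$ and $\Omega(\zeta)=\prod_b(\zeta-\zeta_b)^{L+1}$. For large $|\zeta|$,

$$\sum_{i\ge0}f(i\tau)\zeta^{-i-1}=\frac{\Xi(\zeta)}{\Omega(\zeta)},$$

where $\Xi$ is a polynomial of degree less than $\nu$. It is the polynomial part of $\Omega(\zeta)\sum_{i<\nu}f(i\tau)\zeta^{-i-1}$. Since $1\le\zeta_b\le e^{40s_1}$, we have $|\Xi(\zeta)|\le c^\nu\|f\|$ for $|\zeta|\le e^{40s_1}+20s_1$.

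The residue of $\zeta^i\,\Xi/\Omega$ at $\zeta_b$ is $p_b(i\tau)\zeta_b^i$. Distinct points $\zeta_b$ are at least $40\tau$ apart, so $|\Omega|\ge(20\tau)^\nu$ on the circle $|\zeta-\zeta_b|=20\tau$. Cauchy's formula gives

$$|p_b(i\tau)|\le(c\nu)^\nu\|f\|,\qquad0\le i\le L.$$

The Lagrange basis polynomials for these $L+1$ nodes have coefficients of modulus at most $((1+s_1)/\tau)^L$. Interpolating each $p_b$ proves the claim. ∎
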